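\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{When Public Information Helps Every Consumer\\ of a Multiproduct Monopolist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can consumers count on public information when a monopolist sells several goods and redesigns its menu after each announcement? We study consumers with multidimensional private tastes and a state that scales and shifts their values. With two or more goods, better information weakly raises consumer surplus for every normal taste distribution and every state space if and only if individual demand is linear, with quantities unrestricted in sign. In that case every consumer type weakly gains. The key step is that multidimensional screening needs no ironing when tastes are normal or finite-variance Student, whatever their mean and correlation and whether or not demand is linear. Under linear demand, the same is true for a nonparametric class of log-concave tastes. For normal tastes and linear demand we also solve the monopolist's problem in every dimension: each type's rent is the value of an optimal stopping problem.
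\end{abstract}

\section{Introduction}

Firms often respond to public news by revising a whole price schedule. After a temperature forecast, an energy supplier changes the terms on which customers can raise or lower their contracted load at different hours. After an earnings announcement, a dealer changes its quotes for trades of every size in several related securities. Customers differ along several dimensions, and the seller uses its schedule to sort them. News then affects who trades, which bundle each customer chooses, and how much rent each keeps.

For a single good, \citet{schlee} showed that the price response can leave consumers worse off. \citet{kuwahara} identified the markets in which this cannot happen. His consumers have unit demand and a one-dimensional type with a regular distribution, and his test involves the slope and curvature of the virtual type of \citet{myerson}. What becomes of this question when the seller has several goods and may use any mechanism?

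The difficulty is that the optimal mechanism is usually unknown. With one good, regularity lets us ignore global incentive constraints. With several goods, \citet{rc} found that these constraints bind in very simple examples, so the solution must be ironed. To evaluate disclosure, moreover, we must understand the optimal mechanism at every posterior belief. Solving one symmetric case is of little use, because news destroys the symmetry.

We first remove this difficulty for a class of distributions. If tastes are jointly normal, or Student with finite variance, global incentive constraints can be ignored. This holds for any number of goods, any mean, and any nonsingular covariance matrix. It covers indivisible goods with additive or unit demand, as well as divisible goods with convex costs of at least quadratic growth. When individual demand is linear, the conclusion extends to strongly log-concave densities that satisfy a condition on the second and third derivatives of the log density. That condition requires neither symmetry nor independence.

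We then obtain an exact test. Suppose that there are at least two goods and that, as in \citet{kuwahara}, the state scales and shifts values. Consumer surplus is increasing in information for every normal taste distribution and every state space if and only if individual demand is linear. Linearity here includes the possibility of negative quantities, as with load adjustments or securities. When it holds, every type of consumer weakly gains in expectation, and so does the seller. When it fails, even if only because quantities must be nonnegative, full disclosure strictly lowers consumer surplus in some market with normal tastes.

The positive result has a simple explanation in the normal case. With linear demand, a consumer's rent under the optimal menu equals the value of an auxiliary stopping problem. A fictitious type starts at her true type, moves randomly with a pull toward the population mean, and collects a flow payoff until it is stopped. News enters this flow payoff linearly and does not affect the motion. Her rent therefore varies with beliefs as if she were making a decision herself, although it is the seller who optimizes. A decision maker never loses from better information.

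\paragraph{Related literature.}
Our timing, our specification of the state, and the reduction of welfare comparisons to convexity in a break-even type come from \citet{kuwahara}. \citet{op} and \citet{aft} study the seller's gain from public disclosure. \citet{fhs} characterize when information that segments a single-good market has a monotone effect on welfare. Here the signal concerns a common state, and the seller screens types in several dimensions.

With linear demand, the seller's problem is the quadratic model of \citet{rc}, without a sign restriction on products. \citet{wilson} and \citet{armstrong} solve multiproduct examples with a radial structure. For uniform types on a bounded convex domain, \citet{mrz} show that lower-dimensional bunches extend to the boundary of the type space. In their square examples, under a smoothness hypothesis, bunching appears as soon as the square is moved away from the origin. \citet{ddt} drop the convexity constraint for an additive buyer and verify it afterward for particular independent distributions. A recent auction preprint uses a reflected obstacle problem on a cube \citep{auctions}. Our regularity result concerns unbounded, possibly correlated types. For normal and Student tastes it holds at every location of the distribution.

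The analytic method is the convex-envelope argument of \citet{all}, which follows \citet{korevaar}. The closest mathematical result is due to \citet{cgn}. They prove that minimizers of $\int[F(\nabla u)+(u-g)^2/2]$ with respect to Gaussian measure are convex when $F$ and $g$ are convex. The normal case of Theorem~\ref{thm:regular} adapts that idea to a screening problem with a participation constraint. The other cases also need a reweighting of the equation or a bound on the seller's distortion. The link between obstacle problems and optimal stopping is classical \citep{bl}. Our necessity argument uses markets with little taste dispersion. The rate that arises there was obtained for the seller's revenue loss by \citet{fii}; we need its counterpart for consumer surplus.

Section~\ref{sec:model} sets up the market, Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} illustrates their reach and their limits. The appendix contains the proofs.

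\section{Model}\label{sec:model}

\subsection{Consumers, Goods, and the Market State}

A monopolist sells $n$ goods to a unit mass of consumers. Each consumer privately knows her type $\theta$, which lies in an open convex set $\Theta\subseteq\R^n$. Types have finite variance and a positive continuous density $f$ on $\Theta$.

The state $\omega$ is independent of types and has prior $\mu_0$ on a compact metric space $\Omega$. A bundle is a point of a closed convex set $Y\subseteq\R^n$ that contains $0$ and has nonempty interior. Type $\theta$ values bundle $y$ at
\[
 a(\omega)\bigl[\theta\cdot y-H(y)\bigr]+b(\omega)\cdot y,
\]
where $a:\Omega\to(0,\infty)$ and $b:\Omega\to\R^n$ are continuous. Utility is value minus payment, and the outside option gives zero. Supplying $y$ costs $c\cdot y$.

The function $H:Y\to\R$ is convex and lower semicontinuous, with $H(0)=0$. We assume that $H(y)\ge\kappa|y|^2-M$ for some $\kappa>0$ and $M$, which is automatic when $Y$ is bounded. Set $H=+\infty$ outside $Y$ and define
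\[
 \psi(z)=\max_{y\in Y}\{z\cdot y-H(y)\}.
\]
When $a\equiv1$, one may equally regard $H$ as a production cost. Indivisible goods correspond to $H=0$, with $Y=[0,1]^n$ for additive values and $Y$ a simplex for unit demand. The case $Y=[0,1]$, $H=0$ gives the preferences in \citet{kuwahara}.

\emph{Demand is linear} if $Y=\R^n$ and $H(y)=h\cdot y+\frac12y\cdot Qy$ for a vector $h$ and a symmetric positive definite matrix $Q$. A consumer facing constant unit prices then demands an affine function of those prices. The term $h\cdot y$ can be absorbed into $b$, so we set $h=0$.

\subsection{Information}

An \emph{information policy} is a Markov kernel from states to public messages. One policy is \emph{more informative} than a second if the second is a garbling of it \citep{blackwell}. A message matters only through the posterior means of $a(\omega)$ and $b(\omega)$, which we denote by $(a,b)$. These lie in the compact convex hull $K$ of $\{(a(\omega),b(\omega)):\omega\in\Omega\}$. Events occur in the following order.
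\begin{enumerate}[label=(\arabic*)]
 \item The state is drawn, and the policy generates a message that everyone sees.
 \item The monopolist offers a menu of bundles and prices.\footnote{Lotteries over $Y$ add nothing. Replacing a lottery by its mean raises all types' values by the same nonnegative amount, which the seller can add to the price.}
 \item Each consumer takes her preferred item or the outside option.
\end{enumerate}

\subsection{Menus and Surplus}

For $(a,b)\in K$, the \emph{break-even type} is $t(a,b)=(c-b)/a\in\R^n$. The set $T$ of break-even types is compact and convex.

Write $a\,u(\theta)$ for the utility that type $\theta$ obtains from a menu, and call $u$ the \emph{rent function}. Incentive compatibility and participation hold exactly when $u$ is convex and nonnegative and each type's bundle is a subgradient of $u$ \citep{rochet}. Profit is $a\,\Pi_t(u)$, where
\[
 \Pi_t(u)=\E\bigl[(\theta-t)\cdot\nabla u-H(\nabla u)-u\bigr]
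\]
and the expectation is over types. Let
\[
 \cU=\bigl\{u\in W^{1,2}_{\mathrm{loc}}(\Theta):\ u\ge0,\ \E[u+|\nabla u|^2]<\infty\bigr\}.
\]
A rent function outside $\cU$ has profit $-\infty$. The monopolist therefore maximizes $\Pi_t$ over the convex members of $\cU$. A solution $u_t$ exists by Lemma~\ref{lem:compact}. If there are several, we fix any measurable selection.

The \emph{relaxed problem} maximizes $\Pi_t$ over all of $\cU$. It keeps the envelope condition and drops the global incentive constraints. The market is \emph{regular at $t$} if the relaxed problem has a convex solution, so that no ironing is needed. For one indivisible good, the relaxed solution serves the types whose virtual type $\varphi(\theta)$ exceeds $t$. Regularity then holds whenever $\varphi$ is increasing.

With $t=t(a,b)$, the surplus of type $\theta$ is $a\,u_t(\theta)$. Consumer surplus is $a\,\E[u_t]$, producer surplus is $a\,\Pi_t(u_t)$, and total surplus is their sum.

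\section{Results}\label{sec:results}

Following \citet{kuwahara}, we call a surplus measure \emph{increasing in information} if a more informative policy never lowers its expectation over messages. The seller's side is the familiar one.

\begin{proposition}[Producer surplus]\label{prop:producer}
In every market of Section~\ref{sec:model}, producer surplus is increasing in information.
\end{proposition}

Our main result concerns consumers. Normal distributions may have any mean and any nonsingular covariance matrix.

\begin{theorem}[Consumer surplus]\label{thm:main}
Let $n\ge2$, and fix $Y$, $H$, and $c$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
 \item For every normal type distribution and every $(\Omega,\mu_0,a,b)$, consumer surplus is increasing in information.
 \item For every normal type distribution and every $(\Omega,\mu_0,a,b)$, the surplus of each type is increasing in information.
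 \item Demand is linear.
\end{enumerate}
If demand is not linear, there is a market with normal types, two states, and $a\equiv1$ in which full disclosure gives strictly less consumer surplus than no disclosure, whichever optimal menus are used.
\end{theorem}

Necessity comes from markets in which tastes are nearly known. The seller then supplies almost everyone with nearly the efficient bundle $y^*=\nabla\psi(-t)$. It leaves a discount proportional to the standard deviation of $\theta\cdot y^*$, so as to lose few customers. For information to help under every covariance matrix, $|e\cdot\nabla\psi|$ must be convex for every vector $e$. With two or more goods, this forces $\nabla\psi$ to be affine.

One good leaves more room. For normal types, $Y=\R_+$, and $H(y)=y^2/2$, the solution of \citet{mr} is $u_t(\theta)=\int_{-\infty}^\theta(\varphi(s)-t)^+\dd s$. This is convex in $t$ despite the sign restriction.

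Sufficiency rests on two results, both of which go beyond normal types.

\begin{theorem}[Every consumer gains]\label{thm:every}
Suppose that demand is linear and the market is regular at every $t\in T$. Then $u_t$ is unique, and $t\mapsto u_t(\theta)$ is convex on $T$ for every $\theta$. The surplus of each type is increasing in information, and so are consumer surplus and total surplus.
\end{theorem}

Under linear demand, then, a consumer can be hurt only if the seller must iron at some belief. The next theorem gives primitive conditions that rule out ironing. For a smooth density $f=e^{-V}$ on $\R^n$, define
\begin{equation}\label{eq:g}
 g_t(\theta)=(\theta-t)\cdot\nabla V(\theta)-(n+1).
\end{equation}
By integration by parts, $g_t(\theta)$ is the marginal profit from raising rents near $\theta$, apart from the effect on $H$.

\begin{theorem}[No ironing]\label{thm:regular}
Let $\Theta=\R^n$, with $n\ge1$.
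\begin{enumerate}[label=(\roman*)]
 \item Suppose that $\theta=m+Ax$, where $A$ is invertible and $x$ has finite variance and a smooth positive density $f_0$ with
 \[
  -\nabla\log f_0(x)=\frac{x}{\sigma(x)^2}.
 \]
 Suppose that $\sigma>0$ is smooth and that both $\sigma(x)$ and $|x|^2-(n+1)\sigma(x)^2$ are convex. Then, for every $(Y,H)$ allowed in Section~\ref{sec:model}, the market is regular at every $t\in\R^n$.
 \item Suppose that demand is linear, and write $\|r\|^2=r\cdot Q^{-1}r$. Let $f=e^{-V}$, where $V$ is smooth and the eigenvalues of $\nabla^2V$ lie in a compact subset of $(0,\infty)$. The market is regular at $t$ if there is $R>0$ such that $g_t(\theta)>0$ whenever $\|\theta-t\|\ge R$, and
 \begin{equation}\label{eq:third}
  2\nabla^2V(\theta)+\sum_{i=1}^n r_i\,\partial_i\nabla^2V(\theta)\succeq0
  \qquad\text{for all $\theta$ and all }\|r\|\le R.
 \end{equation}
\end{enumerate}
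\end{theorem}

Normal distributions satisfy (i) with $\sigma=1$. Under linear demand they also satisfy (ii), because the third derivatives of $V$ vanish. In the proof of (ii), $r$ is the distortion $\theta-t-Q\nabla u$. With one good, this distortion equals the inverse hazard rate for types who buy a positive amount.

\begin{corollary}[Beyond normal tastes]\label{cor:beyond}
Suppose that demand is linear and that, at every $t\in T$, the hypotheses of either part of Theorem~\ref{thm:regular} hold. Then producer surplus and the surplus of each type are increasing in information.
\end{corollary}

For normal types and linear demand, we can describe the optimal menu itself.

\begin{proposition}[The optimal menu]\label{prop:stopping}
Suppose that demand is linear and $\theta\sim N(m,\Sigma)$. Let $X$ be the Ornstein--Uhlenbeck process
\[
 \mathrm dX_s=-Q\Sigma^{-1}(X_s-m)\dd s+\sqrt2\,Q^{1/2}\dd W_s,\qquad X_0=\theta,
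\]
where $W$ is a standard Brownian motion. Then
\begin{equation}\label{eq:stopping}
 u_t(\theta)=\sup_\tau\ \E_\theta\int_0^\tau
 \bigl[(X_s-t)\cdot\Sigma^{-1}(X_s-m)-(n+1)\bigr]\dd s,
\end{equation}
where $\tau$ ranges over bounded stopping times. The types with zero rent form a compact convex set $Z$ with nonempty interior. If $\tau_Z$ is the first time that $X$ is in $Z$, then $\min\{\tau_Z,S\}$ attains the supremum in the limit as $S\to\infty$. No two types outside $Z$ buy the same bundle.
\end{proposition}

Formula~\eqref{eq:stopping} displays both kinds of convexity. For a fixed Brownian path and a fixed stopping time, $X_s$ is affine in $\theta$, so the integral is convex in $\theta$. This is why global incentive constraints take care of themselves. The same integral is affine in $t$, which is why every type likes information.

\section{Examples}\label{sec:examples}

\begin{example}[Heavy tails and asymmetric tastes]\label{ex:positive}
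Every multivariate Student distribution with more than two degrees of freedom satisfies Theorem~\ref{thm:regular}(i).

For a nonparametric family, let $Y=\R^n$ and $H(y)=|y|^2/2$. Put $R=1+\sqrt{n+1}+\max_{t\in T}|t|$. Let $f(\theta)$ be proportional to $\exp(-|\theta|^2/2-P(\theta))$, where $P$ is any smooth function whose first, second, and third derivatives have operator norms at most $1$, $1/2$, and $1/R$, respectively. Theorem~\ref{thm:regular}(ii) applies at every $t\in T$.

With linear demand, every consumer weakly gains from information in both families. In particular, the result for standard normal tastes survives all sufficiently small smooth perturbations of the log density.
\end{example}

\begin{example}[Nonnegative quantities]\label{ex:orthant}
Let $Y=\R^2_+$, $H(y)=|y|^2/2$, $c=0$, and $a\equiv1$. The vector $b$ equals $(2,-1)$ or $(2,1)$ with equal probability. Types are normal with mean zero, variances $\varepsilon^2$, and correlation $-1/2$. As $\varepsilon\to0$, the ratio of consumer surplus under full disclosure to that under no disclosure tends to $(2+\sqrt3)/4\approx0.933$. Good news brings the second good into the bundle. This makes consumers' values for the bundle more alike, and the seller extracts more.
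\end{example}

\begin{example}[Three groups of consumers]\label{ex:three}
Let $Y=\R^2$, $H(y)=|y|^2/2$, $c=0$, and $a\equiv1$. The vector $b$ equals $(3,0)$ or $(3,2)$ with equal probability. A type is one of $(0,0)$, $(2,1)$, and $(0,3)$, each with probability $1/3$, plus independent $N(0,\varepsilon^2I)$ noise. As $\varepsilon\to0$, consumer surplus tends to $2/3$ under no disclosure and to $1/2$ under full disclosure. Demand is linear, so regularity cannot be omitted from Theorem~\ref{thm:every}.
\end{example}

\section{Conclusion}

With several goods, linear demand marks the boundary of a guarantee that covers all normal taste distributions. Under linear demand, public information is a weak Pareto improvement even though the monopolist reoptimizes its entire menu. Under any other specification in our model, some market with normal tastes has consumers who prefer no disclosure. These conclusions are possible because multidimensional screening with normal tastes requires no ironing.

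Two questions remain open. Our conditions for regularity are sufficient, and we have not characterized all regular distributions. When demand is not linear, we also have no test for whether information helps consumers under one given taste distribution.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We write $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. The positive constants $\kappa$ and $M$ may change from line to line.

\begin{lemma}[Compactness]\label{lem:compact}
Any sequence of convex functions $u_k$ on $\Theta$ with $\sup_k\E|u_k|<\infty$ has a subsequence that converges locally uniformly to a convex function, with gradients converging almost everywhere. Optimal rent functions exist. If $t_k\to t$, a subsequence of $u_{t_k}$ converges locally uniformly to a rent function that is optimal at $t$.
\end{lemma}

\begin{proof}
The sequence is bounded in $L^1_{\mathrm{loc}}$. By convexity it is locally uniformly bounded, and the first claim follows from \citet[Theorems 10.9 and 24.5]{rockafellar}.

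The integrand of $\Pi_t$ is at most $M(1+|\theta-t|^2)-\kappa|\nabla u|^2-u$. Hence, if $t_k\to t$ and $u_k\in\cU$ are convex with $\Pi_{t_k}(u_k)\ge0$, then $\E[u_k+|\nabla u_k|^2]$ is bounded. Along a convergent subsequence, Fatou's lemma and lower semicontinuity of $H$ give a limit $u\in\cU$ with $\Pi_t(u)\ge\limsup\Pi_{t_k}(u_k)$. Applying this to a maximizing sequence proves existence. Applying it to $u_{t_k}$ proves the last claim, because $\Pi_{t_k}(w)\to\Pi_t(w)$ for each $w\in\cU$.
\end{proof}

\paragraph{A penalized problem.}
The next three lemmas assume the hypotheses of Theorem~\ref{thm:regular}. In case (i), use the variable $x$ and put
\[
 C(p)=H(A^{-\top}p)+(t-m)\cdot A^{-\top}p.
\]
In case (ii), put $x=Q^{-1/2}(\theta-t)$, $C(p)=|p|^2/2$, and $\sigma=1$. In both cases, the relaxed problem is to minimize
\[
 J(u)=\E\bigl[C(\nabla u)-x\cdot\nabla u+u\bigr]
\]
over $\cU$, with $u$ now a function of $x$. The function $C$ is convex and lower semicontinuous, $C(0)=0$, and $C(p)\ge\kappa|p|^2-M$.

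Let $f=e^{-V}$ now denote the density of $x$, and define
\[
 d=\sigma^2\nabla V,\qquad G=x\cdot d-(n+1)\sigma^2.
\]
In case (i), $d(x)=x$ and $G$ is convex. In case (ii), $G(x)=g_t(\theta)$ and the norm $\|\cdot\|$ becomes the Euclidean norm. In both cases,
\begin{equation}\label{eq:growth}
 |d|+\sigma\le M(1+|x|),\qquad G\ge-M(1+|x|),\qquad
 \E\bigl[(1+|x|^4)/\sigma^2\bigr]<\infty.
\end{equation}
In case (ii), these follow from the bounds on $\nabla^2V$. In case (i), $G$ lies above an affine function, which gives the first two. For the third, integrate
$\dv(|x|^2xf)=(n+2)|x|^2f-|x|^4f/\sigma^2$ over large balls. The boundary term is nonnegative, so $\E[|x|^4/\sigma^2]\le(n+2)\E|x|^2$.

Choose smooth functions $C_k$, $k=1,2,\dots$, with $\alpha_kI\preceq\nabla^2C_k\preceq\beta_kI$ for some $\alpha_k,\beta_k>0$, such that
\begin{equation}\label{eq:approx}
 \kappa|p|^2-M\le C_k(p)\le C(p)+\frac{1+|p|^2}{k},
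 \qquad
 \liminf_k C_k(p_k)\ge C(p)\ \text{ if }p_k\to p.
\end{equation}
Here $\kappa$ and $M$ do not depend on $k$. In case (ii), take $C_k=C$. In case (i), start from $\min_q\{C(q)+k|p-q|^2\}$, which is convex, has Hessian at most $2kI$, and increases to $C$. Convolve it with a symmetric mollifier of radius $1/k$, which raises it by between $0$ and $1/k$. Then add $|p|^2/k$.

Define
\[
 J_k(u)=\E\left[C_k(\nabla u)-x\cdot\nabla u+u
 +\frac{(u-|x|^2/2)^2}{2k\sigma^2}+\frac{k(u^-)^2}{2\sigma^2}\right]
\]
on the Hilbert space of functions with $\E[|\nabla u|^2+u^2/\sigma^2]<\infty$. By \eqref{eq:growth}, this space contains the constants and $|x|^2$, and $J_k$ is continuous, strictly convex, and coercive. Let $u_k$ be its minimizer. Its Euler--Lagrange equation is
\begin{equation}\label{eq:euler}
 -\cD u_k+B(u_k)=G+\frac{|x|^2}{2k},
\end{equation}
where $B(s)=s/k-ks^-$ and
\[
 \cD u=\frac{\sigma^2}{f}\dv\bigl(f\,\nabla C_k(\nabla u)\bigr)
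 =\sigma^2\tr\bigl(\nabla^2C_k(\nabla u)\nabla^2u\bigr)-d\cdot\nabla C_k(\nabla u).
\]
The function $B$ is concave and has slope at least $1/k$.

Equation~\eqref{eq:euler} has the form $\dv\nabla C_k(\nabla u)=F(x,u,\nabla u)$. The left side is uniformly elliptic. The function $F$ is locally Lipschitz and, for bounded $x$, grows at most linearly in $(u,\nabla u)$. Weak solutions of such equations are locally $C^{1,\alpha}$ and hence, by Schauder estimates, locally $C^{2,\alpha}$ \citep[Chapter 4]{lu}. Thus $u_k\in C^2(\R^n)$.

\begin{lemma}[Comparison]\label{lem:comparison}
Fix $k$. Let $v,w\in C^1\cap W^{2,2}_{\mathrm{loc}}$ and $\zeta=(v-w)^+$, with $\E[\zeta^2/\sigma^2]<\infty$. If $\cD v-\cD w\ge\zeta/k$ almost everywhere on $\{\zeta>0\}$, then $v\le w$. This hypothesis holds, in particular, if $-\cD v+B(v)\le-\cD w+B(w)$ almost everywhere. Moreover, $u_k\ge\varepsilon|x|^2-N$ for some $\varepsilon,N>0$ that may depend on $k$.
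\end{lemma}

\begin{proof}
Let $\eta$ be a Lipschitz cutoff that equals one for $|x|\le\rho$, vanishes for $|x|\ge2\rho$, and has $|\nabla\eta|\le1/\rho$. Multiply the assumed inequality by $\eta^2\zeta f/\sigma^2$ and integrate by parts:
\begin{align*}
 \frac1k\E\bigl[\eta^2\zeta^2/\sigma^2\bigr]
 &\le-\E\bigl[(\nabla C_k(\nabla v)-\nabla C_k(\nabla w))\cdot\nabla(\eta^2\zeta)\bigr]\\
 &\le\E\bigl[-\alpha_k\eta^2|\nabla\zeta|^2+2\beta_k\eta\zeta|\nabla\eta||\nabla\zeta|\bigr]
 \le\frac{\beta_k^2}{\alpha_k}\E\bigl[|\nabla\eta|^2\zeta^2\bigr].
\end{align*}
For $\rho\ge1$, \eqref{eq:growth} gives $|\nabla\eta|\le(M/\sigma)\mathbf 1_{\{|x|\ge\rho\}}$. The right side therefore vanishes as $\rho\to\infty$, and $\zeta=0$. The second claim follows from the slope of $B$.

For the last claim, let $v=\varepsilon|x|^2-N$. Then
\[
 -\cD v+B(v)\le|d|\bigl(|\nabla C_k(0)|+2\varepsilon\beta_k|x|\bigr)+\frac{\varepsilon|x|^2-N}{k}.
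\]
By \eqref{eq:growth}, this is at most $G+|x|^2/(2k)$ when $\varepsilon$ is small and $N$ is large. Hence $v\le u_k$.
\end{proof}

\begin{lemma}[Convex envelope]\label{lem:envelope}
Fix $k$. Suppose that, for every $p$, the function
\[
 \Gamma_p(x)=G(x)-d(x)\cdot\nabla C_k(p)
\]
is convex on the convex hull of $\{x:\nabla u_k(x)=p\}$. Then $u_k$ is convex.
\end{lemma}

\begin{proof}
Write $u=u_k$, and let $w$ be the largest convex function below $u$. By Lemma~\ref{lem:comparison}, $\varepsilon|x|^2-N\le w\le u$. In particular, $\E[(u-w)^2/\sigma^2]<\infty$.

Because $u$ grows superlinearly, each $x$ is a finite convex combination $\sum_j\lambda_jx_j$, with $\lambda_j>0$, such that $w(x)=\sum_j\lambda_ju(x_j)$. If $p\in\partial w(x)$, the corresponding supporting plane lies below $u$ and touches it at every $x_j$. Thus $\nabla u(x_j)=p$ for all $j$. Superlinearity also keeps the $x_j$ bounded when $x$ is bounded. For any numbers $s_j$ with $\sum_j\lambda_js_j=1$,
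\begin{equation}\label{eq:touch}
 w(x+h)\le\sum_j\lambda_ju(x_j+s_jh),
 \qquad\text{with equality at }h=0.
\end{equation}
Taking $s_j=1$ gives $0\le w(x+h)+w(x-h)-2w(x)\le M|h|^2$ locally. Hence $w\in C^{1,1}_{\mathrm{loc}}$.

Now let $w$ be twice differentiable at $x$. Put $\bar\sigma=\sum_j\lambda_j\sigma(x_j)$, so that $\bar\sigma\ge\sigma(x)$ by convexity. Take $s_j=\sigma(x_j)/\bar\sigma$ in \eqref{eq:touch} and compare second-order terms. Since $\nabla^2w(x)\succeq0$,
\[
 \sigma(x)^2\nabla^2w(x)\preceq\bar\sigma^2\nabla^2w(x)
 \preceq\sum_j\lambda_j\sigma(x_j)^2\nabla^2u(x_j).
\]
At $x_j$, equation~\eqref{eq:euler} reads
\[
 -\sigma(x_j)^2\tr\bigl(\nabla^2C_k(p)\nabla^2u(x_j)\bigr)+B(u(x_j))
 =\Gamma_p(x_j)+\frac{|x_j|^2}{2k}.
\]
Average these equations with weights $\lambda_j$. The matrix inequality, concavity of $B$, and convexity of the right side yield
\[
 -\sigma(x)^2\tr\bigl(\nabla^2C_k(p)\nabla^2w(x)\bigr)+B(w(x))
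 \ge\Gamma_p(x)+\frac{|x|^2}{2k}.
\]
That is, $-\cD w+B(w)\ge-\cD u+B(u)$ almost everywhere. Lemma~\ref{lem:comparison} gives $u\le w$, so $u=w$.
\end{proof}

In case (ii), $\cD$ is the linear operator $\cL=\Delta-\nabla V\cdot\nabla$, and \eqref{eq:euler} becomes
\begin{equation}\label{eq:linear}
 -\cL u_k=G+ku_k^-+\frac{|x|^2/2-u_k}{k}.
\end{equation}
We will use the identity $\cL(|x|^2/2)=-G-1$.

\begin{lemma}[Bounded distortion]\label{lem:distortion}
In case (ii), let $M_0=-\min G>0$. Then $ku_k^-\le M_0$. For all large $k$, we also have $|x-\nabla u_k(x)|\le R$ for every $x$.
\end{lemma}

\begin{proof}
The function $u_k$ attains its minimum, and $\cL u_k\ge0$ there. If the minimum is negative, \eqref{eq:linear} gives $ku_k^-\le-G\le M_0$ at that point. This proves the first claim.

We next show that, for large $k$,
\begin{equation}\label{eq:negative}
 u_k(x)<0\quad\Longrightarrow\quad|x|<R.
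\end{equation}
The function $G$ grows quadratically and is positive for $|x|\ge R$. So there are $\delta,\gamma>0$ with $G\ge\gamma(1+|x|)$ for $|x|\ge R-\delta$. Suppose that $u_k(x_0)<0$ and $|x_0|\ge R$. The function
\[
 u_k(x)+\frac{M_0}{k\delta^2}|x-x_0|^2
\]
is nonnegative on the sphere $|x-x_0|=\delta$. It therefore has a negative minimum at a point $x_1$ inside that sphere. At $x_1$ we have $u_k<0$, so \eqref{eq:linear} and the conditions for a minimum give
\[
 \gamma(1+|x_1|)\le-\cL u_k(x_1)
 \le\frac{M_0}{k\delta^2}\bigl(2n+2\delta|\nabla V(x_1)|\bigr)
 \le\frac Mk(1+|x_1|),
\]
with $M$ independent of $k$ and $x_0$. This is impossible for large $k$, which proves \eqref{eq:negative}.

Let $\pi=|x|^2/2-u_k$ and $r=\nabla\pi=x-\nabla u_k$. By \eqref{eq:linear}, $\cL\pi=-1+\pi/k+ku_k^-$. Thus $\Delta\pi$ is locally Lipschitz, and $r\in C^1\cap W^{2,2}_{\mathrm{loc}}$. Differentiating gives, almost everywhere,
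\[
 \cL r=(\nabla^2V)r+\frac rk+k\mathbf 1_{\{u_k<0\}}(r-x).
\]
Where $|r|>R$, \eqref{eq:negative} implies $r\cdot\cL r\ge|r|^2/k$. Put $v=\sqrt{1+|r|^2}$ and $w=\sqrt{1+R^2}$. Since $v$ is a convex function of $r$, on $\{v>w\}$ we have
\[
 \cL v\ge\frac{r\cdot\cL r}{v}\ge\frac{|r|^2}{kv}\ge\frac{v-w}{k}.
\]
Also $\E[v^2]<\infty$. Lemma~\ref{lem:comparison} gives $v\le w$, so $|r|\le R$.
\end{proof}

The last two lemmas return to the original coordinates and allow any $(Y,H)$. Let $D$ be the set on which $\psi$ is differentiable. It has full Lebesgue measure.

\begin{lemma}[Small dispersion]\label{lem:small}
Let $\theta\sim N(0,\varepsilon^2\Sigma)$ and $t=-z$, where $z\in D$. Put $y^*=\nabla\psi(z)$ and $L=\sqrt{2\log(1/\varepsilon)}$. For any choice of optimal rent functions,
\[
 \lim_{\varepsilon\to0}\frac{\E[u_t]}{\varepsilon L}=\sqrt{y^*\cdot\Sigma y^*}.
\]
\end{lemma}

\begin{proof}
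A linear change of coordinates reduces the claim to $\Sigma=I$. Write $u=u_t$ and $\theta=\varepsilon\xi$, and let $\Phi$ be the standard normal distribution function. Define the efficiency loss
\[
 \ell(\theta)=\psi(z+\theta)-\bigl[(z+\theta)\cdot\nabla u-H(\nabla u)\bigr]\ge0.
\]
The function $\psi$ is convex and nonnegative, with at most quadratic growth. Hence
\[
 \E\psi(z+\theta)\le(1-\varepsilon)\psi(z)+\varepsilon\E\psi(z+\xi)=\psi(z)+O(\varepsilon).
\]
The rent function $(\theta\cdot y^*+\varepsilon L|y^*|)^+$ earns $\Phi(L)\bigl(\psi(z)-\varepsilon L|y^*|\bigr)$, and $\Phi(L)\ge1-\varepsilon$. Therefore
\begin{equation}\label{eq:loss}
 \E[u]+\E[\ell]=\E\psi(z+\theta)-\Pi_t(u)\le\varepsilon L|y^*|+O(\varepsilon).
\end{equation}
This proves the upper bound, and it proves the lemma if $y^*=0$.

Otherwise let $e=y^*/|y^*|$ and $0<\eta<\min\{1,|y^*|\}$. Define $\psi_\eta$ as $\psi$ was defined, but with the added constraint $e\cdot y\le|y^*|-\eta$. This function is finite and convex, hence continuous. Since $y^*$ is the unique maximizer at $z$, we have $\psi_\eta(z)<\psi(z)$. So there is $\delta>0$, independent of $\varepsilon$, such that $\ell(\theta)\ge\delta$ whenever $|\theta|\le\delta$ and $e\cdot\nabla u(\theta)\le|y^*|-\eta$. By \eqref{eq:loss} and Chebyshev's inequality,
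\[
 \Pr\bigl(e\cdot\nabla u\le|y^*|-\eta\bigr)=O(\varepsilon L).
\]
Decompose $\xi=se+\xi'$, where $s$ is standard normal and independent of $\xi'\perp e$. Let $s_0=-(1-\eta)L$. Let $E$ be the set of $\xi'$ for which the right derivative of $u$ in direction $e$ at $\varepsilon(s_0e+\xi')$ is at most $|y^*|-\eta$. By convexity, the same bound then holds for all $s\le s_0$. Hence $\Pr(E)\Phi(s_0)=O(\varepsilon L)$. Since $\Phi(s_0)=\varepsilon^{(1-\eta)^2+o(1)}$, it follows that $\Pr(E)\to0$.

For $\xi'\notin E$, convexity and $u\ge0$ give $u(\theta)\ge\varepsilon(s-s_0)^+(|y^*|-\eta)$. Thus
\[
 \E[u]\ge\bigl(1-\Pr(E)\bigr)\,\varepsilon(1-\eta)L\,(|y^*|-\eta).
\]
Let $\varepsilon\to0$ and then $\eta\to0$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigidity}
Let $n\ge2$. Suppose that
\begin{equation}\label{eq:abs}
 |e\cdot\nabla\psi(z)|\le\lambda|e\cdot\nabla\psi(z_1)|+(1-\lambda)|e\cdot\nabla\psi(z_2)|
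\end{equation}
whenever $e\in\R^n$, $\lambda\in(0,1)$, and $z_1$, $z_2$, and $z=\lambda z_1+(1-\lambda)z_2$ all lie in $D$. Then demand is linear.
\end{lemma}

\begin{proof}
We use two standard facts. Every interior point of $Y$ is a subgradient of $\psi$ somewhere. A finite convex function that is constant on a hyperplane is constant on each parallel hyperplane.

Almost every translate of a given triple of points lies in $D$. By \eqref{eq:abs}, the mollifications of $|e\cdot\nabla\psi|$ are therefore convex. They converge at each point of $D$, because $\nabla\psi$ is continuous on $D$. Hence $|e\cdot\nabla\psi|$ extends to a finite convex function on $\R^n$ \citep[Theorem 10.8]{rockafellar}.

We first show that $D=\R^n$. At any point, $\partial\psi$ is the convex hull of the limits of nearby gradients \citep[Theorem 25.6]{rockafellar}. Two such limits $y,y'$ satisfy $|e\cdot y|=|e\cdot y'|$ for all $e$, so $y'=\pm y$. Thus, if $z_0\notin D$, the limits at $z_0$ are $\pm y_0$ for some $y_0\ne0$, and
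\[
 \psi(z)\ge\psi(z_0)+|y_0\cdot(z-z_0)|\qquad\text{for all }z.
\]
It follows that $\R^n\setminus D$ is exactly the set of minimizers of $\psi$, and that this closed set lies in the hyperplane $z_0+y_0^\perp$. It cannot be the whole hyperplane, since all subgradients would then lie on one line. So it has a boundary point $z_1$ relative to the hyperplane. Let $\pm y_1$ be the limiting gradients at $z_1$. For a small ball $U$ around $z_1$, the set $U\cap D$ is connected. On this set, $\nabla\psi$ is continuous, takes values only near $y_1$ or $-y_1$, and takes values near both. This is a contradiction.

Thus $\nabla\psi$ is continuous on $\R^n$, and its range contains the interior of $Y$. Since $n\ge2$, some nonzero vector is orthogonal to an interior point of $Y$. For every $e$ in a small open ball $E$ around that vector, $e\cdot\nabla\psi$ takes both signs. Its zero set is then nonempty, closed, and convex, with a disconnected complement. That complement is a union of open half-spaces, and it would be connected if two of them had nonparallel boundaries. The zero set therefore contains a hyperplane. So $|e\cdot\nabla\psi|$ is constant on each parallel hyperplane, and by continuity so is $e\cdot\nabla\psi$. We may write
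\[
 e\cdot\nabla\psi(z)=\chi_e(\nu_e\cdot z),\qquad e\in E,
\]
where $\nu_e\ne0$ and $\chi_e$ is nonconstant and locally Lipschitz.

Take linearly independent $e_1,e_2\in E$, let $e_3$ be their midpoint, and index $\chi$ and $\nu$ accordingly. The range of $(e_1\cdot\nabla\psi,e_2\cdot\nabla\psi)$ has nonempty interior in $\R^2$, so it is not a locally Lipschitz curve. Hence $\nu_1$ and $\nu_2$ are linearly independent. Choose $v\perp\nu_3$ with $(\alpha,\beta)=(\nu_1\cdot v,\nu_2\cdot v)\ne0$. Because $e_3\cdot\nabla\psi$ is constant in direction $v$,
\[
 \chi_1(r+\alpha h)-\chi_1(r)=\chi_2(s)-\chi_2(s+\beta h)
 \qquad\text{for all }r,s,h\in\R.
\]
If $\alpha=0$, then $\chi_2$ would be constant. So $\alpha\ne0$, the increments of $\chi_1$ do not depend on $r$, and $\chi_1$ is affine.

Since $e_1\in E$ was arbitrary, $\nabla\psi$ is affine. Its range has nonempty interior, so $\psi$ is quadratic with a positive definite Hessian. The same is then true of its conjugate $H$, and $Y=\R^n$.
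\end{proof}

\subsection{Main Results}

When one policy is a garbling of another, its posterior pair $(a,b)$ is a conditional expectation of the finer posterior pair. By Jensen's inequality, any continuous convex function on $K$ is therefore increasing in information. We prove Theorem~\ref{thm:main} after the two theorems on which it relies.

\begin{proof}[Proof of Proposition~\ref{prop:producer}]
For a fixed rent function with finite profit,
\[
 a\,\Pi_{t(a,b)}(u)=a\,\E[\theta\cdot\nabla u-H(\nabla u)-u]+(b-c)\cdot\E[\nabla u]
\]
is affine in $(a,b)$. The maximum over $u$ is finite and convex on $\{a>0\}$, and hence continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
By regularity, every optimal rent function $u$ at $t\in T$ solves the relaxed problem. It therefore satisfies the first-order condition
\begin{equation}\label{eq:vi}
 \E\bigl[(Q\nabla u-\theta+t)\cdot\nabla(w-u)+(w-u)\bigr]\ge0
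 \qquad\text{for all }w\in\cU.
\end{equation}
Also $\inf u=0$, since otherwise subtracting a constant would raise profit.

Let $u_1$, $u_2$, and $u$ be optimal at $t_1$, $t_2$, and $t=\lambda t_1+(1-\lambda)t_2$. Put $\bar u=\lambda u_1+(1-\lambda)u_2$ and $\zeta=(u-\bar u)^+$. Apply \eqref{eq:vi} to $u_i$ with $w=u_i+\zeta$, and average:
\[
 \E\bigl[(Q\nabla\bar u-\theta+t)\cdot\nabla\zeta+\zeta\bigr]\ge0.
\]
Apply it to $u$ with $w=u-\zeta=\min\{u,\bar u\}$:
\[
 \E\bigl[(Q\nabla u-\theta+t)\cdot\nabla\zeta+\zeta\bigr]\le0.
\]
These test functions need not be convex, which is why regularity is needed. Subtracting gives $\E[\nabla\zeta\cdot Q\nabla\zeta]\le0$, so $\zeta$ is constant. Since $0\le\zeta\le u$ and $\inf u=0$, we get $\zeta=0$. Thus $u\le\bar u$ everywhere.

Taking $t_1=t_2$ and $u_1=u_2$ proves uniqueness. The general case proves that $t\mapsto u_t(\theta)$ is convex. Uniqueness and Lemma~\ref{lem:compact} show that it is continuous.

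Finally, if $(a,b)=\lambda(a_1,b_1)+(1-\lambda)(a_2,b_2)$, then $t(a,b)$ is the average of $t(a_1,b_1)$ and $t(a_2,b_2)$ with weights $\lambda a_1/a$ and $(1-\lambda)a_2/a$. Hence $a\,u_{t(a,b)}(\theta)$ is convex and continuous on $K$, and each type's surplus is increasing in information. Integrating over types gives the claim for consumer surplus. Proposition~\ref{prop:producer} then gives it for total surplus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We first check the hypothesis of Lemma~\ref{lem:envelope}. In case (i), $\Gamma_p(x)=G(x)-x\cdot\nabla C_k(p)$ is convex on $\R^n$. In case (ii), for large $k$, Lemma~\ref{lem:distortion} places $\{\nabla u_k=p\}$ inside the ball $|x-p|\le R$. On that ball, $\Gamma_p(x)=(x-p)\cdot\nabla V(x)-(n+1)$ has Hessian
\[
 2\nabla^2V(x)+\sum_i(x_i-p_i)\,\partial_i\nabla^2V(x)\succeq0
\]
by \eqref{eq:third}. In either case, $u_k$ is convex for all large $k$.

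We now remove the penalties. The values $J_k(u_k)\le J_k(0)$ are bounded above. By \eqref{eq:approx} and Young's inequality,
\[
 C_k(p)-x\cdot p\ge\kappa|p|^2-M(1+|x|^2),
 \qquad
 s+\frac{k(s^-)^2}{2\sigma^2}\ge s^++\frac{k(s^-)^2}{4\sigma^2}-\frac{\sigma^2}{k}.
\]
Hence $\E[|\nabla u_k|^2+u_k^+]$ is bounded and $\E[(u_k^-)^2/\sigma^2]=O(1/k)$. Since $\E[\sigma^2]<\infty$, the Cauchy--Schwarz inequality gives $\E[u_k^-]\to0$. By Lemma~\ref{lem:compact}, a subsequence converges locally uniformly to a convex $u\ge0$, with gradients converging almost everywhere. Fatou's lemma and \eqref{eq:approx} give $u\in\cU$ and $J(u)\le\liminf J_k(u_k)$ along this subsequence.

If $w\in\cU$ is bounded, then \eqref{eq:growth} and \eqref{eq:approx} give
\[
 J_k(u_k)\le J_k(w)\le J(w)+O(1/k).
\]
So $J(u)\le J(w)$. For any $w\in\cU$ with $J(w)<\infty$, dominated convergence and $C(0)=0$ give $J(\min\{w,N\})\to J(w)$ as $N\to\infty$. The convex function $u$ therefore solves the relaxed problem.
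\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:every} and~\ref{thm:regular}(i) show that (c) implies (b). Integrating over types shows that (b) implies (a).

Suppose that demand is not linear. By Lemma~\ref{lem:rigidity}, \eqref{eq:abs} fails for some $e$, $\lambda$, and $z_1,z_2,z\in D$. Let $\Sigma=ee^\top+\eta I$ and $|y|_\Sigma=\sqrt{y\cdot\Sigma y}$. For small $\eta>0$,
\[
 |\nabla\psi(z)|_\Sigma>\lambda|\nabla\psi(z_1)|_\Sigma+(1-\lambda)|\nabla\psi(z_2)|_\Sigma.
\]
Take two states with probabilities $\lambda$ and $1-\lambda$, with $a\equiv1$ and $b=c+z_i$ in state $i$. Let $\theta\sim N(0,\varepsilon^2\Sigma)$. By Lemma~\ref{lem:small}, consumer surplus divided by $\varepsilon L$ tends to the left side under no disclosure and to the right side under full disclosure. This holds for any selection of optimal menus. For small $\varepsilon$, full disclosure is strictly worse, and (a) fails.
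\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beyond}]
Combine Proposition~\ref{prop:producer} with Theorems~\ref{thm:every} and~\ref{thm:regular}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stopping}]
Use the coordinates of case (ii). The process becomes $\mathrm dX_s=-\nabla V(X_s)\dd s+\sqrt2\dd W_s$, with generator $\cL$, and the integrand in \eqref{eq:stopping} becomes $G(X_s)$. The matrix $P=\nabla^2V$ is constant and positive definite.

By the proofs above, a subsequence of $u_k$ converges locally uniformly to the unique optimal rent function $u$, and $\E|u_k|$ is bounded. The function $w=|x|^2/2$ satisfies $-\cL w+B(w)=G+1+|x|^2/(2k)$. Lemma~\ref{lem:comparison} therefore gives $u_k\le w$, so $0\le u\le|x|^2/2$.

Let $\tau$ be a bounded stopping time up to which $X$ stays in a bounded set. Apply Dynkin's formula to $u_k$, use \eqref{eq:linear}, and let $k\to\infty$:
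\begin{equation}\label{eq:dynkin}
 u(x)\ge\E_x\left[u(X_\tau)+\int_0^\tau G(X_s)\dd s\right].
\end{equation}
Equality holds if $X$ stays in a compact subset of $\{u>0\}$, because $u_k^-$ eventually vanishes there. Both $u$ and $G$ have at most quadratic growth, and $\sup_{s\le S}|X_s|$ has all moments. By dominated convergence, \eqref{eq:dynkin} holds for every bounded $\tau$, with equality for $\tau=\min\{\tau_Z,S\}$. In particular, $u$ is at least the supremum in \eqref{eq:stopping}.

The set $Z=\{u=0\}$ is closed and convex. Short deterministic times in \eqref{eq:dynkin} show that $Z\subseteq\{G\le0\}$, so $Z$ is compact. Varying $u_k$ by a constant in $J_k$ gives
\[
 \E[ku_k^-]=1+\frac{\E[u_k-|x|^2/2]}{k}\longrightarrow1.
\]
But $ku_k^-\le M_0$ by Lemma~\ref{lem:distortion}, and $ku_k^-\to0$ outside $Z$. Hence $Z$ has probability at least $1/M_0$ and, being convex, has nonempty interior.

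The Ornstein--Uhlenbeck process is recurrent, so $\tau_Z<\infty$ almost surely. Its fourth moments are bounded over time. By the Cauchy--Schwarz inequality, $\E_x[u(X_S)\mathbf 1_{\{\tau_Z>S\}}]\to0$. Thus
\[
 u(x)=\lim_{S\to\infty}\E_x\int_0^{\min\{\tau_Z,S\}}G(X_s)\dd s,
\]
which proves \eqref{eq:stopping}.

Finally, suppose that two distinct types $x\pm h$ outside $Z$ buy the same bundle. They share a subgradient, so $u$ is affine between them and $u(x)>0$. Let $X$ start at $x$, so that $\tau_Z>0$. With the same Brownian motion, the paths starting at $x\pm h$ are $X_s\pm h_s$, where $h_s=e^{-sP}h$. Moreover,
\[
 \tfrac12G(X_s+h_s)+\tfrac12G(X_s-h_s)=G(X_s)+h_s\cdot Ph_s.
\]
Stop both paths at the time $\min\{\tau_Z,S\}$ defined by $X$, and let $S\to\infty$. This gives
\[
 \tfrac12u(x+h)+\tfrac12u(x-h)\ge u(x)+\E_x\int_0^{\tau_Z}h_s\cdot Ph_s\dd s>u(x),
\]
which is impossible because $u$ is affine on the segment.
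\end{proof}

\subsection{Verification of the Examples}

\begin{proof}[Verification of Example~\ref{ex:positive}]
A standardized Student density with $\nu>2$ degrees of freedom has finite variance and is proportional to $(\nu+|x|^2)^{-(\nu+n)/2}$. Hence
\[
 \sigma(x)=\sqrt{\frac{\nu+|x|^2}{\nu+n}},
 \qquad
 |x|^2-(n+1)\sigma(x)^2=\frac{(\nu-1)|x|^2-(n+1)\nu}{\nu+n}.
\]
Both functions are convex.

In the second family, $\frac12I\preceq\nabla^2V\preceq\frac32I$. The third-derivative term in \eqref{eq:third} has norm at most one, so \eqref{eq:third} holds. If $|\theta-t|\ge R$, then
\[
 g_t(\theta)\ge|\theta-t|\bigl(|\theta-t|-|t|-1\bigr)-(n+1)
 \ge R\sqrt{n+1}-(n+1)>0.\qedhere
\]
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:orthant}]
Here $\nabla\psi(z)=(z_1^+,z_2^+)$. The bundle $y^*$ is $(2,0)$ under the prior and in the bad state, and it is $(2,1)$ in the good state. The corresponding values of $\sqrt{y^*\cdot\Sigma y^*}$ are $2$ and $\sqrt3$. Lemma~\ref{lem:small} gives the ratio.
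\end{proof}

\begin{proof}[Verification of Example~\ref{ex:three}]
First remove the noise. Label the types $\theta^0=(0,0)$, $\theta^1=(2,1)$, and $\theta^2=(0,3)$, and let $b=(3,s)$ with $s\in[0,2]$. Keep only the participation constraints and the constraints that types $1$ and $2$ not imitate type $0$. Then types $1$ and $2$ receive their efficient bundles $b+\theta^i$, and type $0$ has no rent. The bundle $y$ of type $0$ maximizes
\[
 b\cdot y-\tfrac12|y|^2-(2y_1+y_2)^+-(3y_2)^+,
\]
where the last two terms are the rents of types $1$ and $2$. The solution is $y=(1,\min\{s-1,0\})$. Type $1$ has rent $\min\{1+s,2\}$, and type $2$ has none.

The omitted constraints are strictly slack. Type $1$ would obtain $-2s$ from the item of type $2$. Type $2$ would obtain at most $2s-6$ from the item of type $1$. Type $0$ would obtain at most $-9$ from either. Consumer surplus is therefore $\min\{1+s,2\}/3$. It equals $2/3$ at $s=1$ and averages $1/2$ over $s\in\{0,2\}$.

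To restore the noise, let $\pi_\varepsilon(\beta)$ be the maximum of $\E[(\theta+b)\cdot y-|y|^2/2-\beta u]$ over menus, for $\beta>0$. This is convex in $\beta$, and minus consumer surplus is a subgradient at $\beta=1$. For $\varepsilon=0$ and $\beta$ near one, the calculation above applies with $y=(3-2\beta,\min\{s-\beta,0\})$. Rents vary continuously with $\beta$, so $\pi_0$ is differentiable at one. It is thus enough to show that $\pi_\varepsilon\to\pi_0$ pointwise, since subgradients at one then converge.

Take an optimal menu in the noisy market and average bundles and rents over the noise within each group. The subgradient inequalities average to the incentive constraints of the three-type market. The mean square of the bundles is bounded uniformly in small $\varepsilon$, because the objective is nonnegative. Jensen's inequality then gives $\pi_\varepsilon\le\pi_0+O(\varepsilon)$.

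Conversely, mix the optimal three-type bundles and rents, with a small weight, with the bundles $2\theta^i$ and rents $1+|\theta^i|^2$. All constraints become strict. Offered this finite menu, each group takes its intended item with probability tending to one as $\varepsilon\to0$. Letting the weight tend to zero gives $\liminf\pi_\varepsilon\ge\pi_0$.
\end{proof}

\end{document}
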